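\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Inf}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\title{Covering Points by Lines is Almost as Hard as Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm is optimal for Set Cover. We ask whether it stays
optimal when the sets are incoherent and come from linear algebra. The
basic problem with both features is to cover $n$ points in the plane by the
fewest lines. Greedy approximates it within $O(\log n)$, but only
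\textsf{APX}-hardness was known. We rule out every constant factor unless
$\mathsf{NP}\subseteq\mathsf{BPP}$, and the factor $(\log n)^{1-\epsilon}$
unless \textsf{NP} has randomized quasi-polynomial time algorithms. Both
results follow from a reduction that turns any hypergraph into a planar
point set and preserves the optimum, up to scaling, within $1\pm\epsilon$.
The same reduction shows that weak $\eta$-nets for lines may need
$\Omega(\frac1\eta\log\frac1\eta/\log\log\frac1\eta)$ points. For abstract set
systems whose sets pairwise share at most $n^{\alpha}$ elements, we show that
the approximation threshold is exactly $\frac{1+\alpha}{2}\ln n$.
\end{abstract}

\section{Introduction}
Given a set $X$ of $n$ points in the plane, let $\cov(X)$ be the smallest
number of lines whose union contains $X$. We call the problem of computing
it \textsc{LineCover}. It has a reading in sparse approximation. Identify
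the point $(a,b)$ with the signal $(a,b,1)\in\mathbb{R}^3$. Then $\cov(X)$ is
the smallest number of pairs of atoms such that every signal lies in the span
of one pair.

Our starting point is the work of \c{C}ivril \cite{Civril} on the hardness of
sparse approximation under dictionaries of small coherence. That paper views
sparse approximation as a covering problem. Greedy is optimal for Set Cover
\cite{Feige,Moshkovitz,DS}, and it argues by analogy that greedy pursuit
should be optimal too. It also points to two difficulties with the analogy.
The partition systems behind the hardness of Set Cover are not designed to
be incoherent, and a linear algebraic problem has structure that an abstract
set system lacks.

We examine both difficulties for covering itself. The normalized indicator
vectors of two sets $S,S'$ have inner product $|S\cap S'|/\sqrt{|S||S'|}$, so
incoherence means small intersections. The extreme case is Set Cover with
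\emph{intersection one}, in which two sets share at most one element.
\textsc{LineCover} is the special case in which this property has a linear
algebraic cause. The following results are known.

\begin{thm}\cite{MT,KAR,BHN}
\textsc{LineCover} is \textsf{NP}-hard, and it is \textsf{NP}-hard to approximate
within some constant $c>1$.
\end{thm}

\begin{thm}\cite{BG}
\textsc{LineCover} can be approximated within $O(\log k)$ in polynomial time,
where $k=\cov(X)$.
\end{thm}

\begin{thm}\cite{KAR}
Set Cover with intersection one on $n$ elements cannot be approximated within
$o(\log n)$ in polynomial time unless
$\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$.
\end{thm}

\begin{thm}\cite{GS}
Greedy approximates Set Cover with intersection one within $\frac12\ln n+1$.
\end{thm}

Guruswami and Sandeep \cite{GS} ask for the optimal factor in the abstract
problem. The gap for lines is much wider. Kumar, Arya and Ramesh \cite{KAR}
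gave \textsc{LineCover} as their motivating example in 2000, and greedy is
known to lose a logarithmic factor on it \cite{DJ}. To our knowledge, however,
no result has excluded even a $2$-approximation.

One obstacle is that even integrality gaps for lines are difficult to
construct. A \emph{weak $\eta$-net} for a finite set $P\subset\mathbb{R}^2$ is a
set of points meeting every line that contains at least $\eta|P|$ points of
$P$. It is \emph{strong} if it is a subset of $P$. Strong nets of size
$O(\frac1\eta\log\frac1\eta)$ exist \cite{HW}. Alon \cite{Alon} proved the first
superlinear lower bound, using the density Hales--Jewett theorem. The best
lower bounds known to us use hypergraph containers. They exceed $1/\eta$ by a
factor of order $\sqrt{\log\frac1\eta/\log\log\frac1\eta}$ for strong nets
\cite{BSam}, and by a doubly logarithmic factor for weak nets \cite{BSol}.
Weak nets are the ones that matter here, since a line cover may use any line
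of the plane.

\subsection{Main Results}
Our main theorem says that the logarithmic factor for lines is nearly
optimal.

\begin{thm}\label{thm_main}
\begin{enumerate}
\item[(a)] \textsc{LineCover} cannot be approximated within any constant in
polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\item[(b)] For every $\epsilon>0$, it cannot be approximated within
$(\log n)^{1-\epsilon}$ in polynomial time unless
$\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{(\log n)^{O(1)}})$.
\end{enumerate}
\end{thm}

It comes from a general embedding. For a hypergraph $\cH$, let $\tau(\cH)$ be
the smallest size of a \emph{vertex cover}, that is, a set of vertices meeting
every edge. Computing $\tau$ is Set Cover, with the vertices in the role of
the sets. All our hypergraphs have at least one edge and no empty edge.

\begin{thm}\label{thm_embed}
Let $\cH$ have $m$ vertices and edges of size at most $r$, and let
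$1/\epsilon\ge 8$ be an integer. In randomized time
$(mr/\epsilon)^{O(r/\epsilon)}$ one can construct a set $X\subset\mathbb{Z}^2$
such that, with probability at least $2/3$,
$$
(1-4\epsilon)\,\Lambda\,\tau(\cH)\;\le\;\cov(X)\;\le\;(1+2\epsilon)\,\Lambda\,\tau(\cH).
$$
Here $\Lambda>0$ is an explicit number depending only on $m$, $r$ and $\epsilon$.
\end{thm}

We give two further consequences. The first uses the bicriteria notion of
\cite{Civril}, adapted to many signals.

\begin{defn}
Given $k$ and signals $y_1,\dots,y_n\in\mathbb{R}^3$, the \emph{error} of a family
of two-dimensional subspaces is the sum of the squared distances from each
signal to its nearest subspace. An $(f(k),g(k))$-approximation algorithm
returns at most $g(k)$ subspaces whose error is at most $f(k)$ times the least
error of $k$ subspaces.
\end{defn}

\begin{cor}\label{cor_fit}
For every function $f$ and every $\epsilon>0$, there is no polynomial time
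$(f(k),k(\log k)^{1-\epsilon})$-approximation algorithm unless
$\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{(\log n)^{O(1)}})$.
\end{cor}

The proof applies to any error measure that vanishes exactly when all points
are covered. Hence the $O(k\log k)$ strips used by Agarwal and Procopiuc
\cite{AP} for projective clustering are also nearly optimal.

\begin{cor}\label{cor_net}
There is a constant $c>0$ such that, for arbitrarily small $\eta>0$, some
finite planar set has no weak $\eta$-net for lines of size less than
$\dfrac{c}{\eta}\cdot\dfrac{\log(1/\eta)}{\log\log(1/\eta)}$.
\end{cor}

This is within a $\log\log$ factor of the upper bound, for both weak and
strong nets. Finally, for abstract set systems we determine the threshold at
every level of incoherence. The case $\alpha=0$ answers the question of
\cite{GS}.

\begin{thm}\label{thm_abs}
Fix $\alpha\in[0,1]$. Consider Set Cover on $n$ elements where any two sets
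share at most $n^\alpha$ elements. Greedy approximates it within
$\frac{1+\alpha}{2}\ln n+3$. For every $\epsilon>0$, no polynomial time algorithm
achieves $(\frac{1+\alpha}{2}-\epsilon)\ln n$ unless
$\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{thm}

Several ingredients come from earlier work. Replacing sets by random copies
to shrink intersections appears in \cite{KAR,CKL,GS}. Balogh and Solymosi
\cite{BSol} obtained their nets by randomly sparsifying a grid. We instead
label a grid at random by the vertices of $\cH$, and we analyze it with entropy
rather than containers. The analysis reveals a small random sample in order to
destroy correlations. This idea is due to Montanari \cite{Montanari} and to
Raghavendra and Tan \cite{RT}, and Kozma and Samotij \cite{KS} used it for
sparse hypergraphs. We prove the version that we need. The only hardness
results we quote are Theorems \ref{thm_LC} and \ref{thm_DGKR}.

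\section{Motivation: Set Systems with Small Intersections}
We begin with the abstract problem, where the reduction may choose its
incidences freely. A Label Cover instance consists of a bipartite graph
$(V,W,E)$ without isolated vertices, label sets $\Sigma_V,\Sigma_W$, and maps
$\Pi_e\colon\Sigma_V\to\Sigma_W$ for $e\in E$. An assignment $A$ satisfies
$e=(v,w)$ if $\Pi_e(A(v))=A(w)$. Put $\nu=\max\{|E|,|\Sigma_V|,|\Sigma_W|\}$, and
write $d_v,d_w$ for the degrees.

\begin{thm}[\cite{DS}]\label{thm_LC}
It is \textsf{NP}-hard to distinguish between the following two cases:
\begin{itemize}
\item YES. Some assignment satisfies all the edges.
\item NO. No assignment satisfies more than a fraction $1/\ln^2\nu$ of the edges.
\end{itemize}
\end{thm}

Fix a small constant $\delta>0$ and a large integer $C$. We may assume that
$\nu$ is large in terms of both. Let
$$
n=\nu^C,\qquad s=\lfloor n^\alpha\rfloor,\qquad
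t=\Big\lceil\sqrt{8n\nu^6/(\delta s)}\Big\rceil,\qquad k=t|E|.
$$
For each $v\in V$ and $a\in\Sigma_V$ there are $td_v$ sets $(v,a,i)$, which we
call the \emph{copies} of $(v,a)$. There are at most $k\nu$ sets in all. A
random element is drawn as follows.
\begin{enumerate}
\item Choose $w\in W$ with probability $d_w/|E|$.
\item For each $b\in\Sigma_W$, independently choose a uniform edge $e_b=(v_b,w)$
at $w$.
\item For each $b$ and each $a\in\Pi_{e_b}^{-1}(b)$, put the element into an
independent uniform copy of $(v_b,a)$.
\end{enumerate}
The element lies in at most $\nu^2$ sets, and it lies in any given set with
probability at most $1/k$. We draw elements one at a time until $n$ have been
accepted. A draw is rejected if it would give two sets more than $s$ common
elements. We abort if some set grows beyond $D=4n/k$ elements.

Call a family $\cF$ of sets \emph{rounded} if, for every $(v,a)$, it contains
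either all the copies or at most a fraction $1-\delta$ of them.

\begin{lem}\label{lem_accept}
Let $\cF$ be rounded, and suppose that the process has not aborted.
Conditioned on lying in no set of $\cF$, the next draw is accepted with
probability at least $1/2$.
\end{lem}

\begin{proof}
Condition also on $w$ and the edges $e_b$. The copies in Step 3 remain
independent, and each is uniform over at least $\delta t$ possibilities. A
given set already shares $s$ elements with at most $D\nu^2/s$ others. There are
at most $\nu^4$ pairs of choices in Step 3. So the rejection probability is at
most $\nu^4\cdot D\nu^2/(s\delta t)\le 4n\nu^6/(\delta st^2)\le1/2$.
\end{proof}

Take $\cF=\emptyset$ in the lemma. We see that each element needs at most two
draws in expectation, and that each accepted element lies in a given set with
conditional probability at most $2/k$. Since $n/k\ge\nu$, a Chernoff bound
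shows that we abort with probability $o(1)$.

\medskip
\emph{Proof of Theorem \ref{thm_abs}:} Let
$\beta=(1-\delta)^3\ln\big(n/(k\nu^2)\big)$.
\begin{itemize}
\item \textit{Completeness:} Let $A$ satisfy all the edges, and take all
copies of $(v,A(v))$ for every $v$. These $k$ sets cover every element, through
its choice for $b=A(w)$.

\item \textit{Soundness:} Any family of at most $\beta k$ sets extends to a
rounded family $\cF$ of at most $\beta k/(1-\delta)$ sets. Fix such an $\cF$. Let
$p_{v,a}$ be the fraction of the copies of $(v,a)$ in $\cF$, and let
$L_v=\sum_ap_{v,a}$. For a uniform edge $e=(v,w)$ we have
$\Ex L_v\le\beta/(1-\delta)$. Let $P_{w,b}$ be the probability, given $w$, that the
choices made for $b$ put the element into a set of $\cF$. Then
$$
P_{w,b}\le\Ex_{e\ni w}\,Q_{e,b},\qquad\text{where}\quad
Q_{e,b}=\min\Big\{1,\sum_{a\in\Pi_e^{-1}(b)}p_{v,a}\Big\}.
$$
Hence $\sum_bP_{w,b}\le\Ex_{e\ni w}L_v$. By Markov's inequality,
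$\sum_bP_{w,b}\le\beta/(1-\delta)^2$ with probability at least $\delta$ over $w$.

We claim that $\max_bP_{w,b}>\delta$ has probability at most $\delta/2$.
Otherwise, give each $w$ a maximizing label $b(w)$, and give each $v$ the label
$a$ with probability $p_{v,a}/L_v$ (any label if $L_v=0$). With
$Q=Q_{e,b(w)}\le1$ we have $\Ex Q\ge\delta^2/2$. By Cauchy--Schwarz, the
expected fraction of satisfied edges is at least
$$
\Ex[Q/L_v]\ge\frac{(\Ex Q)^2}{\Ex[QL_v]}\ge\frac{\delta^4(1-\delta)}{4\beta},
$$
where $0/0=0$. This exceeds $1/\ln^2\nu$ because $\beta\le C\ln\nu$, and the claim
follows.

We have $1-z\ge e^{-z/(1-\delta)}$ for $0\le z\le\delta$. So a draw avoids $\cF$
with probability
$$
\Ex_w\prod_b(1-P_{w,b})\ge\frac\delta2\,e^{-\beta/(1-\delta)^3}=\frac{\delta k\nu^2}{2n}.
$$
By Lemma \ref{lem_accept}, each accepted element avoids $\cF$ with conditional
probability at least half of this. The probability that we do not abort and
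$\cF$ is a cover is therefore at most $e^{-\delta k\nu^2/4}$. There are at most
$2^{k\nu}$ families, so with probability $1-o(1)$ every cover has more than
$\beta k$ sets.
\end{itemize}
Since $k=O(\nu^4\sqrt{n/s})$, we have
$\beta\ge(1-\delta)^3(\frac{1+\alpha}2-O(1/C))\ln n$. This gives the hardness.

The upper bound follows the argument of \cite{GS}. Fix an optimal cover, and now
let $k$ denote its size. A set outside this cover has at most $ks$ elements, so
at most $k$ greedy steps gain more than $ks$ elements. After these steps
$u\le\min\{n,k^2s\}$ elements remain, and so $u/k\le\sqrt{ns}$. Each further step
covers at least a fraction $1/k$ of what remains. After
$\lceil k\ln\sqrt{ns}\rceil$ more steps at most $k$ elements are left. The total
is at most $k(3+\frac12\ln(ns))$. \hfill$\blacksquare$

\medskip
This proof draws fresh randomness for every element. That is impossible for
lines: once two lines through a point are chosen, geometry decides all its
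other incidences. In the next section we therefore fix the incidences and put
the randomness on the lines. There is then only about as much randomness as
there are lines, and the union bound over covers has to be replaced.

\section{Reduction from Hypergraph Vertex Cover}
Let $\cH=(V,E)$ and $m,r,\epsilon$ be as in Theorem \ref{thm_embed}, and write
$\tau=\tau(\cH)$. We use the parameters
$$
R=\frac r\epsilon,\quad T=\frac{mR}{\epsilon},\quad p=T^{-3},\quad q=T^{-9},\quad
K=T^{16R},\quad U=\frac{RK}{\epsilon},\quad \Lambda=pRU.
$$
Note that $R\ge8$, that $T\ge\max\{1/\epsilon^2,\,8mR\}$, and that $K\le U\le TK$.

Let $\Gamma=\{1,\dots,K\}\times\{1,\dots,U\}$. The \emph{designated lines} are
$$
\{(a,b):b+ja=c\},\qquad j\in\{1,\dots,R\},\quad c\in\{1,\dots,U+RK\}.
$$
They form a family $\cD$ of size $(1+\epsilon)RU$. Each $x\in\Gamma$ lies on exactly
$R$ designated lines, and we write $\cD(x)$ for these. A designated line contains
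at most $K$ points of $\Gamma$. An arbitrary line contains at most $U$.

Give each $\ell\in\cD$ an independent label $\lambda_\ell$. It equals each $v\in V$
with probability $p$, and it is blank with probability $1-mp$. The reduction
outputs
$$
X=\{x\in\Gamma:\ \text{the labels of the lines in $\cD(x)$ include all vertices of some edge of $\cH$}\}.
$$
This takes time $T^{O(R)}=(mr/\epsilon)^{O(r/\epsilon)}$.

The idea is as follows. Labels are rare, so covering the whole grid is too
expensive. A small cover must then exploit the labels. At a typical point, any
vertex of $\cH$ can appear on any of the $R$ lines, so the cover must be ready to
choose a vertex cover of $\cH$ on nearly all of these lines. The difficulty is
that the cover is chosen after all labels are known, and its choices on the
lines through a point may be correlated. The next lemma removes these
correlations.

We write $\Ent$, $\Inf$ and $\KL$ for entropy, mutual information and relative
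entropy, with natural logarithms. For a family $(S_i)$ of random variables,
$S_A$ denotes $(S_i)_{i\in A}$.

\begin{lem}\label{lem_pin}
Let $Z$ and $(S_i)_{i\in I}$ be finitely many random variables with finite
ranges. Let $B\subseteq I$ be independent of them and contain each index
independently with probability $q$. If $A_1,\dots,A_d\subseteq I$ are pairwise
disjoint and have size at most $R$, then
$$
\sum_{j=1}^d\Inf(Z;S_{A_j}\mid B,S_B)\le\Ent(Z)\sqrt{d/q^R}.
$$
\end{lem}

\begin{proof}
For a fixed set $A\subseteq I$ let $g(A)=\Ent(Z\mid S_A)$, so that
$0\le g\le\Ent(Z)$. The $j$th term equals $\Ex[g(B)-g(B\cup A_j)]$. The law of
$B\cup A_j$ is the law of $B$ conditioned on $A_j\subseteq B$. Therefore
$\Ex\,g(B\cup A_j)=\Ex[\rho_jg(B)]$, where $\rho_j=q^{-|A_j|}\mathbf 1[A_j\subseteq B]$.
The $\rho_j$ are independent, with mean $1$ and variance at most $q^{-R}$. Hence
the sum is
\[
\Ex\Big[g(B)\sum_j(1-\rho_j)\Big]\le\Ent(Z)\;\Ex\Big|\sum_j(1-\rho_j)\Big|\le\Ent(Z)\sqrt{d/q^R}.\qedhere
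\]
\end{proof}

We also use a standard fact. Suppose that an event has probability $y$ under
one distribution and $z$ under another, and that the relative entropy of the
first with respect to the second is $\kappa$. Then $2(y-z)^2\le\kappa$ by Pinsker's
inequality, and $(\sqrt y-\sqrt z)^2\le\kappa$ by the corresponding bound for the
Hellinger distance. The latter gives
\begin{equation}\label{eq_hell}
y\le2z+2\kappa\qquad\text{and}\qquad z\le2y+2\kappa.
\end{equation}

\medskip
\emph{Proof of Theorem \ref{thm_embed}:}
\begin{itemize}
\item \textit{Completeness:} The number of lines with a given label is
binomial with mean $(1+\epsilon)\Lambda$. By Chebyshev's inequality, with
probability at least $1-2m/(\epsilon^2\Lambda)\ge11/12$,
\begin{equation}\label{eq_bal}
\text{every vertex is the label of at most $(1+2\epsilon)\Lambda$ lines.}
\end{equation}
The lines whose labels lie in a minimum vertex cover of $\cH$ cover $X$. So
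(\ref{eq_bal}) implies $\cov(X)\le(1+2\epsilon)\Lambda\tau$.

\item \textit{Soundness:} Let $k=(1-4\epsilon)\Lambda\tau$. We show that
$\cov(X)\le k$ has probability less than $1/4$, which completes the proof.
Suppose not. \emph{From now on the labeling $\lambda$ is conditioned on this
event.} We derive a contradiction in four steps.
\end{itemize}

\textbf{Step 1: Revealing a sample.}
Let $\cA$ consist of the designated lines and all lines through two points of
$\Gamma$, so that $|\cA|\le U^5$. A line containing only one point of $\Gamma$ can
be replaced by a designated line. For each $\lambda$ we may therefore fix a cover
$F\subseteq\cA$ of $X$ with $|F|\le k$. Define the \emph{state} of a line by
$$
S_\ell=(\lambda_\ell,\mathbf 1[\ell\in F])\ \text{ for }\ell\in\cD,\qquad
S_\ell=\mathbf 1[\ell\in F]\ \text{ for }\ell\in\cA\setminus\cD.
$$
A designated line has $\Ent(S_\ell)\le\ln(2m+2)\le2m$. A bit with mean $z$ has
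entropy at most $z\ln|\cA|+1/|\cA|$. Since $|\cD|\le2RU$ and $k\le m\Lambda\le U$,
\begin{equation}\label{eq_ent}
\sum_{\ell\in\cA}\Ent(S_\ell)\le4mRU+5U\ln U+1\le TU\ln U.
\end{equation}

Let $B\subseteq\cD$ contain each line independently with probability $q$, and put
$Y=(B,S_B)$. Let $x$ be a uniform point of $\Gamma$, independent of everything
else. For a value $y$ of $Y$ and a line $\ell\in\cA$ through $x$, define
$$
J_y(\ell,x)=\Inf\big(S_\ell;\,S_{\cD(x)\setminus\{\ell\}}\mid Y=y\big),\qquad
\Delta(y,x)=\sum_{\ell\in\cA,\ \ell\ni x}J_y(\ell,x).
$$
Two points lie on only one line. Hence, for a fixed $\ell$, the sets
$\cD(x)\setminus\{\ell\}$ with $x\in\ell\cap\Gamma$ are pairwise disjoint, and there
are at most $U$ of them. Apply Lemma \ref{lem_pin} with $Z=S_\ell$ and sum over
$\ell$. By (\ref{eq_ent}),
\begin{equation}\label{eq_up}
\Ex\,\Delta(Y,x)\le\frac{TU\ln U}{KU}\sqrt{\frac{U}{q^R}}
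\le T^{3/2}\,T^{9R/2}\,T^{-8R}\ln U\le T^{-3R}.
\end{equation}
Here we used $U\le TK$, $\ln U\le T^2$ and $R\ge8$.

\medskip
\textbf{Step 2: The sample says little about the labels.}
Let $\mu$ be the original distribution of one label. Conditioning on an event of
probability at least $1/4$ costs at most $\ln4$ in relative entropy. Also, $B$ is
independent of $\lambda$, so
$\Inf(\lambda;Y)\le\Ent(S_B\mid B)\le2mq|\cD|$. Relative entropy with respect to a
product measure is at least the sum of the relative entropies of the marginals.
Therefore
$$
\sum_{\ell\in\cD}\Ex\,\KL\big(\lambda_\ell\mid Y\,\big\|\,\mu\big)
\le\Ex\,\KL\big(\lambda\mid Y\,\big\|\,\mu^{\cD}\big)
\le\ln4+\Inf(\lambda;Y)\le\ln4+4mqRU\le T^{-8}U.
$$
Given $Y$, call $\ell\in\cD$ \emph{biased} if
$\Pr[\lambda_\ell=v\mid Y]<(1-\epsilon)p$ for some $v\in V$. By Pinsker's inequality,
a biased line has relative entropy at least $2\epsilon^2p^2\ge2T^{-7}$. So the
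expected number of biased lines is at most $U/(2T)$. Each designated line contains
$x$ with probability at most $1/U$. Hence
\begin{equation}\label{eq_bias}
\Pr[\text{$\cD(x)$ contains a biased line}]\le\frac1{2T}\le\frac\epsilon4.
\end{equation}

\textbf{Step 3: Many points are good.}
Put $f_\ell=\Pr[\ell\in F\mid Y]$, so that $\sum_\ell f_\ell\le k$. Call the pair
$(Y,x)$ \emph{good} if
\begin{enumerate}
\item[(i)] no line of $\cD(x)$ is biased,
\item[(ii)] $\sum_{\ell\in\cD(x)}f_\ell<(1-3\epsilon)pR\tau$, and
\item[(iii)] $\sum_{\ell\in\cA,\ \ell\ni x}f_\ell\le1/4$.
\end{enumerate}
The sum in (ii) has expectation at most $k/U=(1-4\epsilon)pR\tau$. By Markov's
inequality, (ii) fails with probability at most
$(1-4\epsilon)/(1-3\epsilon)\le1-\epsilon$. Any line contains $x$ with probability at
most $1/K$, so the sum in (iii) has expectation at most
$$
k/K\le pmR^2/\epsilon=R/T^2\le1/(8T).
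$$
Thus (iii) fails with probability at most $1/(2T)\le\epsilon/4$. Together with
(\ref{eq_bias}), this shows that $(Y,x)$ is good with probability at least
$\epsilon/2$.

\medskip
\textbf{Step 4: Good points have large correlation.}
Fix a good pair $(y,x)$ and write $\Delta=\Delta(y,x)$. In this step all
probabilities are conditioned on $Y=y$. Say that $v\in V$ is \emph{blocked} on
$\ell\in\cD(x)$ if $\Pr[\lambda_\ell=v,\ \ell\notin F]<\epsilon p$. In that case (i)
gives $\Pr[\lambda_\ell=v,\ \ell\in F]\ge(1-2\epsilon)p$.

Let $V_0$ be the set of vertices that are blocked on at least
$R-r=(1-\epsilon)R$ lines of $\cD(x)$. Then
$$
\sum_{\ell\in\cD(x)}f_\ell\ge|V_0|(1-\epsilon)R(1-2\epsilon)p\ge(1-3\epsilon)pR\,|V_0|.
$$
By (ii) we have $|V_0|<\tau$, so some edge $e$ of $\cH$ is disjoint from $V_0$.
Each $v\in e$ is unblocked on more than $r$ lines of $\cD(x)$. We can therefore
choose distinct lines $\ell_v\in\cD(x)$, for $v\in e$, such that $v$ is not blocked
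on $\ell_v$. Consider the event
$$
\mathcal{E}=\{\lambda_{\ell_v}=v\ \text{ and }\ \ell_v\notin F\ \text{ for all }v\in e\}.
$$
If the states $S_{\ell_v}$ were independent, $\mathcal{E}$ would have probability at
least $(\epsilon p)^r$. By the chain rule, the relative entropy of their joint law
with respect to the product of their marginals is at most
$\sum_{v\in e}J_y(\ell_v,x)\le\Delta$. So (\ref{eq_hell}) gives
\begin{equation}\label{eq_E}
\Pr[\mathcal{E}]\ge\tfrac12(\epsilon p)^r-\Delta.
\end{equation}

When $\mathcal{E}$ occurs, $x$ belongs to $X$. Hence $F$ contains a line $\ell$
through $x$, and $\ell$ is none of the $\ell_v$. For any such line $\ell$, the event
$\mathcal{E}$ is determined by $S_{\cD(x)\setminus\{\ell\}}$, and the event
$\ell\in F$ is determined by $S_\ell$. Applying (\ref{eq_hell}) to the joint law of
these two variables and the product of their marginals, we get
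$$
\Pr[\mathcal{E}\text{ and }\ell\in F]\le2\Pr[\mathcal{E}]\,f_\ell+2J_y(\ell,x).
$$
Summing over these lines and using (iii) gives
$\Pr[\mathcal{E}]\le\frac12\Pr[\mathcal{E}]+2\Delta$, that is,
$\Pr[\mathcal{E}]\le4\Delta$. With (\ref{eq_E}) we obtain
$\Delta\ge(\epsilon p)^r/10$.

This holds for every good pair, and $\Delta\ge0$ always. By Step 3,
$$
\Ex\,\Delta(Y,x)\ge\frac\epsilon{20}(\epsilon p)^r\ge T^{-2-4r}\ge T^{-R},
$$
which contradicts (\ref{eq_up}). \hfill$\blacksquare$

\section{Reduction from the Multilayered Hypergraph}
By Theorem \ref{thm_embed}, edges of size $r$ cost a factor of about $r\log m$ in
$\log n$. To reach a gap close to $\log n$, we need hypergraphs whose gap is close
to $r$ and whose $\log m$ is much smaller than $r$. We start from the following
form of the $(r_0-1-\epsilon)$-hardness theorem of Dinur, Guruswami, Khot and Regev.

\begin{thm}[\cite{DGKR}]\label{thm_DGKR}
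Fix an integer $r_0\ge4$. Given an $r_0$-uniform hypergraph $\cH$ and an integer
$k_0$, it is \textsf{NP}-hard to distinguish between the following two cases:
\begin{itemize}
\item YES. $\tau(\cH)\le k_0$.
\item NO. $\tau(\cH)\ge(r_0-2)k_0$.
\end{itemize}
\end{thm}

We amplify it with the standard lexicographic power. Let $\cH^1=\cH=(V,E)$. The
$u$-layered hypergraph $\cH^u$ has vertex set $V^u=V\times V^{u-1}$. Its edges are
the sets $\bigcup_{v\in e}\{v\}\times e_v$, where $e\in E$ and each $e_v$ is an edge of
$\cH^{u-1}$. Thus $\cH^u$ is $r_0^u$-uniform. For fixed $r_0$, it can be written down
in time $|V|^{O(r_0^u)}$.

\begin{lem}\label{lem_power}
$\tau(\cH^u)=\tau(\cH)^u$.
\end{lem}

\begin{proof}
For $C\subseteq V\times V^{u-1}$ let $C_v=\{z:(v,z)\in C\}$. The set $C$ misses an edge
of $\cH^u$ exactly when there is an $e\in E$ such that, for every $v\in e$, the set
$C_v$ misses an edge of $\cH^{u-1}$. So $C$ is a vertex cover if and only if
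$\{v:C_v\text{ is a vertex cover of }\cH^{u-1}\}$ is a vertex cover of $\cH$. Hence
$\tau(\cH^u)=\tau(\cH)\,\tau(\cH^{u-1})$.
\end{proof}

\emph{Proof of Theorem \ref{thm_main}:}
Take an instance of Theorem \ref{thm_DGKR} with $m$ vertices. Apply Theorem
\ref{thm_embed} to $\cH^u$, with $r=r_0^u$ and accuracy $1/16$. Put
$k=\frac98\Lambda k_0^u$. By Lemma \ref{lem_power}, the following holds with
probability at least $2/3$.
\begin{itemize}
\item \textit{Completeness:} In the YES case, $\cov(X)\le k$.
\item \textit{Soundness:} In the NO case,
$\cov(X)\ge\frac34\Lambda(r_0-2)^uk_0^u=\frac23(r_0-2)^uk$.
\end{itemize}
For (a), take $u=1$ and let $r_0$ be a large constant. The reduction then runs in
polynomial time.

For (b), define $\gamma>0$ by $r_0-2=r_0^{1-\gamma}$, and choose $r_0$ so large that
$3\gamma\le\epsilon$. We may assume that $\epsilon<1$. Let $u$ be the least integer with
$r=r_0^u\ge(\ln m)^{1/\gamma}$. Then $r=(\ln m)^{O(1)}$. For large $m$, the logarithm
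of the running time, and hence $\log n$, is at most
$$
O\big(r\ln(m^ur)\big)=O(r^{1+\gamma}\ln r)\le r^{1+2\gamma}.
$$
So the reduction runs in quasi-polynomial time, and
$$
(\log n)^{1-\epsilon}\le r^{(1+2\gamma)(1-3\gamma)}=r^{1-\gamma-6\gamma^2}.
$$
For large $m$ this is smaller than the gap $\frac23r^{1-\gamma}$. \hfill$\blacksquare$

\medskip
\emph{Proof of Corollary \ref{cor_fit}:}
Use the instance of part (b), with the signals $(a,b,1)$ for $(a,b)\in X$ and the
budget $\lfloor k\rfloor$. A two-dimensional subspace meets the plane of these
signals in at most a line, and every line arises in this way. If $k\ge n$, then
$\cov(X)\le k$ and we answer YES. Otherwise we run the algorithm. In the YES case
the least error is $0$, so it returns a family of error $0$. This is a cover of $X$
by at most $k(\log n)^{1-\epsilon}$ lines. No such cover exists in the NO case.
\hfill$\blacksquare$

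\medskip
\emph{Proof of Corollary \ref{cor_net}:}
Let $\cH$ be the complete $r$-uniform hypergraph on $2r$ vertices, so that
$\tau(\cH)=r+1$. Run the reduction of Section 3 with accuracy $1/16$. Fix a labeling
that satisfies (\ref{eq_bal}) and has $\cov(X)\ge\frac34\Lambda r$.

Now pass to the dual plane. The line $b+ja=c$ becomes the point $(j,c)$, and the
point $(a,b)$ becomes the line $\{(j,c)\in\mathbb{R}^2:c=b+ja\}$. Let $P$ be the set
of points dual to the lines whose label is not blank. By (\ref{eq_bal}),
$|P|\le\frac94\Lambda r$. The line dual to any point of $X$ contains at least $r$
points of $P$. So for $\eta=r/|P|$, every weak $\eta$-net for $P$ dualizes to a cover
of $X$. Its size is therefore at least
$$
\tfrac34\Lambda r\ge\frac{|P|}3=\frac r{3\eta}.
$$
The set $P$ is itself a net, so $1/\eta\ge\frac34\Lambda$, which tends to infinity
with $r$. Finally, $1/\eta\le|\cD|=r^{O(r)}$, and hence
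$r=\Omega(\log\frac1\eta/\log\log\frac1\eta)$. \hfill$\blacksquare$

\section{Final Remarks}
Incoherence lowers the threshold of Set Cover by at most a factor of two. Requiring
the sets to be lines in the plane lowers it by at most a factor $(\log n)^{\epsilon}$,
for every $\epsilon>0$. Several questions remain.
\begin{itemize}
\item Is \textsc{LineCover} hard to approximate within $\Omega(\log n)$, and is it so
under a polynomial time reduction? Our reduction has size $m^{\Theta(r)}$, so it
takes superpolynomial time as soon as the gap is unbounded.

\item Can the reductions be derandomized? Both use randomness in an essential way.
For abstract set systems this difficulty was already raised in \cite{KAR}.

\item Can the $\log\log$ factor in Corollary \ref{cor_net} be removed? It appears
because $p$ and $q$ are polynomially small in $r$.

\item Is $1-1/e$ the optimal ratio for covering as many points as possible with $k$
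lines? Our proof finds an uncovered point, but it does not give a sharp count of
such points.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AP}
P.~K. Agarwal and C.~M. Procopiuc.
Approximation algorithms for projective clustering.
{\em J. Algorithms}, 46(2):115--139, 2003.

\bibitem{Alon}
N.~Alon.
A non-linear lower bound for planar epsilon-nets.
{\em Discrete Comput. Geom.}, 47(2):235--244, 2012.

\bibitem{BSam}
J.~Balogh and W.~Samotij.
An efficient container lemma.
{\em Discrete Analysis}, 2020:17.

\bibitem{BSol}
J.~Balogh and J.~Solymosi.
On the number of points in general position in the plane.
{\em Discrete Analysis}, 2018:16.

\bibitem{BHN}
B.~Brod\'en, M.~Hammar, and B.~J. Nilsson.
Guarding lines and 2-link polygons is APX-hard.
In {\em Proceedings of CCCG}, 2001.

\bibitem{BG}
H.~Br\"onnimann and M.~T. Goodrich.
Almost optimal set covers in finite VC-dimension.
{\em Discrete Comput. Geom.}, 14:463--479, 1995.

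\bibitem{Civril}
A.~\c{C}ivril.
Sparse approximation is provably hard under coherent dictionaries.
arXiv:1702.02885, 2017.

\bibitem{CKL}
V.~Cohen-Addad, Karthik C.~S., and E.~Lee.
On approximability of clustering problems without candidate centers.
In {\em Proceedings of SODA}, 2021.

\bibitem{DGKR}
I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev.
A new multilayered PCP and the hardness of hypergraph vertex cover.
{\em SIAM J. Comput.}, 34(5):1129--1146, 2005.

\bibitem{DS}
I.~Dinur and D.~Steurer.
Analytical approach to parallel repetition.
In {\em Proceedings of STOC}, 2014.

\bibitem{DJ}
A.~Dumitrescu and M.~Jiang.
On the approximability of covering points by lines and related problems.
{\em Comput. Geom.}, 48(9):703--717, 2015.

\bibitem{Feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
{\em J. ACM}, 45(4):634--652, 1998.

\bibitem{GS}
V.~Guruswami and S.~Sandeep.
Approximate hypergraph vertex cover and generalized Tuza's conjecture.
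arXiv:2008.07344, 2020.

\bibitem{HW}
D.~Haussler and E.~Welzl.
$\epsilon$-nets and simplex range queries.
{\em Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{KS}
G.~Kozma and W.~Samotij.
Lower tails via relative entropy.
{\em Ann. Probab.}, 51(2):665--698, 2023.

\bibitem{KAR}
V.~S.~A. Kumar, S.~Arya, and H.~Ramesh.
Hardness of set cover with intersection 1.
In {\em Proceedings of ICALP}, 2000.

\bibitem{MT}
N.~Megiddo and A.~Tamir.
On the complexity of locating linear facilities in the plane.
{\em Oper. Res. Lett.}, 1(5):194--197, 1982.

\bibitem{Montanari}
A.~Montanari.
Estimating random variables from random sparse observations.
{\em Eur. Trans. Telecommun.}, 19(4):385--403, 2008.

\bibitem{Moshkovitz}
D.~Moshkovitz.
The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover.
{\em Theory Comput.}, 11:221--235, 2015.

\bibitem{RT}
P.~Raghavendra and N.~Tan.
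Approximating CSPs with global cardinality constraints using SDP hierarchies.
In {\em Proceedings of SODA}, 2012.

\end{thebibliography}
\end{document}
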